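\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Said}{\mathbf{Said}}
\newcommand{\pred}[1]{\mathbf{#1}}
\newcommand{\name}[1]{\mathit{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Dem}{\mathrm{Dem}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}

\title{A Dichotomy for a Stratified Fragment of XrML with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Weissman showed that adding negation to the license language XrML
makes it intractable, and they asked for tractable fragments. We classify the
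policies of a fragment in which authorities reason classically about unary
properties and may rely on what other authorities do or do not say. The fragment
excludes unions of principals, the right to issue grants, and negated credentials.
Its policies are stratified, in the sense that recursion is confined to Horn
reasoning. For each fixed policy we consider the problem of determining what the
authorities say, given credentials and unconditional declarations by the
authorities. We prove that this problem is in polynomial time or is coNP-hard, and
we give an algorithm that tells which. This extends the dichotomy for monotone
monadic SNP to a strictly more expressive language. The main difficulty is that an
authority can be intractable in isolation but tractable on every input that the
other authorities can supply; we resolve it using the dual Ramsey theorem. Unless
$\mathrm{P}=\mathrm{NP}$, the dichotomy fails if credentials may be negated or if
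properties may take several arguments.
\end{abstract}

\section{Introduction}

A license in the rights language XrML records that a principal grants something
under a condition, and the condition may refer to what other principals say.
Halpern and Weissman \cite{HW} gave the language a semantics in which a principal
says whatever follows logically from the grants that it has issued. They also
argued that license writers need negation, for two reasons. A writer may want to
allow an action provided that somebody else does not object to it. A writer may
also want to reason by cases, so that a person who qualifies whether or not she is
an employee need not prove which she is. Treating ``not an employee'' as a fresh
predicate loses this kind of reasoning. Using classical negation retains it but, as
they showed, is intractable. They left open the problem of finding useful tractable
fragments with negation.

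One way to approach the problem is to look for sufficient conditions, as was done
for the language Lithium \cite{Lithium}. We look instead for the exact boundary. A
\emph{policy} is a finite set of licenses issued by a few principals, whom we call
\emph{authorities}. We hold the policy fixed. The input consists of a population of
subjects, the credentials that they have issued, any unconditional declarations
that the authorities have made about them, and a question about what the
authorities say. Authorities may use both kinds of negation. Their conclusions
concern unary properties, credentials are not negated, and recursion among
authorities is confined to Horn reasoning. Section~\ref{s:syntax} gives the
fragment in full. Our main result, Theorem~\ref{t:main}, is that every policy in
the fragment has a query problem that is in polynomial time or is coNP-hard, and
that an algorithm can determine which.

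With only one authority, this is essentially known. The consistency of a single
authority is expressed by a sentence of monotone monadic SNP without inequality
(MMSNP). Feder and Vardi \cite{FV} and Kun \cite{Kun} reduced the classification of
such sentences to that of finite constraint satisfaction problems, which Bulatov
\cite{Bulatov} and Zhuk \cite{Zhuk} completed; see also \cite{BMM}. The same route
gives dichotomies for monadic disjunctive Datalog and for many ontology-mediated
queries \cite{BCLW}. These results concern the consequences of one theory. In XrML,
the consequences of one theory become the input to another, as they do in
description logic programs \cite{Eiter} and in distributed autoepistemic logic
\cite{dAEL}. We show that this takes us outside MMSNP.

It is tempting to classify the authorities one at a time, but doing so gives the
wrong answer. If Bob listens to Alice, then what Alice says constrains the problems
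that Bob can face, and the constrained problems may all be easy. The constraint is
not a local one. Each time that Alice fails to say something, her grants have a
model in which it is false. Different failures may require different models, and
the number of models needed can grow with the population.

Our solution is to compress these models. List them in any order, and record for
each subject only the order in which its finitely many local types first occur in
the list. We call this record the subject's \emph{profile}. There are finitely many
profiles, however long the list. Using the dual Ramsey theorem of Graham and
Rothschild \cite{GR}, we prove that profiles lose nothing that Bob could use: either
they determine algebraic operations that make his problem tractable, or his problem
is hard on inputs that Alice can actually supply.

The proof builds on several earlier ideas. The use of structures of large girth to
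pass between forbidden patterns and constraint satisfaction is due to Feder and
Vardi. Lifting a constraint language over an input structure, and attaching an
operation to each element of the input, come from work on hybrid constraint
satisfaction \cite{KRT,Takhanov}. Using Ramsey theory to make a map depend only on
types is the method of canonical functions \cite{BPT}. The closest dichotomy that
we know of is that of Guzm\'an-Pro and Martin \cite{GM} for constraint problems
whose inputs are promised to map to a fixed finite structure. In our setting the
promise involves unboundedly many models, which is the reason for the profiles.

We define the fragment in Section~\ref{s:syntax}, and give its semantics and some
examples in Section~\ref{s:semantics}. Section~\ref{s:complexity} states the
dichotomy and describes the test. Section~\ref{s:scope} compares the fragment with
MMSNP and considers two extensions that have no dichotomy.
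Section~\ref{s:concl} lists what remains open. The proofs are collected in the
appendix.

\section{Syntax}\label{s:syntax}

We assume that the application provides three finite sets: the \emph{authorities},
which are primitive principals; the \emph{properties}, each of which takes one
argument; and the \emph{credential predicates}, which may take any number of
arguments. Some of the properties, at least one, are designated \emph{public}. The
others are \emph{private}, and serve only in an authority's own reasoning. A
permission to exercise a fixed right over a fixed resource is treated as a
property. A \emph{literal} $\ell$ is a property or the negation of a property.

A \emph{grant} has the form
$\forall x_1\ldots\forall x_n(d_1\land\cdots\land d_k\to\ell(x_i))$, where $k\ge0$.
Each condition $d_j$ has one of the following forms, in which $x,y_1,\ldots,y_m$
are among the quantified variables:
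\begin{itemize}
\item $\ell'(x)$, where $\ell'$ is a literal;
\item $\Said(p,\ell'(x))$ or $\neg\Said(p,\ell'(x))$, where $p$ is an authority
and $\ell'$ is a public literal;
\item $\Said(x,\pred{Cr}(y_1,\ldots,y_m))$, where $\pred{Cr}$ is a credential
predicate.
\end{itemize}
We call a condition of the last form a \emph{credential condition}. There is no
restriction on the number of variables or on how the conditions share them. A
\emph{policy} is a finite set of licenses $(p,g)$, where $p$ is an authority and
$g$ is a grant.

An \emph{instance} consists of a finite nonempty set of \emph{subjects}, which are
primitive principals other than the authorities, together with licenses of two
kinds. A \emph{credential} has the form $(a,\pred{Cr}(b_1,\ldots,b_m))$, and a
\emph{declaration} has the form $(p,\ell(a))$. Here $a,b_1,\ldots,b_m$ are
subjects, $p$ is an authority, and $\ell$ is a public literal. Variables range over
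the subjects.

An authority $p$ \emph{depends on} $p'$ if $(p,p')$ is in the transitive closure of
the relation ``some grant of the first mentions the second''. An authority is
\emph{recursive} if it depends on itself. Two authorities are in the same
\emph{block} if they are equal or each depends on the other.

\begin{definition}
A policy is \emph{stratified} if no grant of a recursive authority $p$ has a
condition of the form $\neg\pred{Pr}(x)$, where $\pred{Pr}$ is a property, or of
the form $\neg\Said(p',\ell(x))$, where $p'$ is in the block of $p$.
\end{definition}

Thus every policy without negation is stratified, as is every policy without
recursive authorities. The fragment has all the forms of negation on properties and
on the statements of authorities that are considered in \cite[Section~7]{HW}. It
omits the union operator, the right to issue grants, and constants that name
subjects. Implicitly trusted grants can be treated as the grants of one further
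authority.

\section{Semantics}\label{s:semantics}

\subsection{What an Authority Says}

We specialize the translation in \cite{HW} to the fragment, with negation
translated as itself. Fix a policy and an instance. A \emph{statement} is an
expression $\Said(p,\ell(a))$, where $p$ is an authority, $\ell$ is public, and $a$
is a subject. A statement $s=\Said(p,\ell(a))$ \emph{holds relative to} a set $S$
of statements if $s\notin S$ and $\ell(a)$ is a propositional consequence of the
declarations of $p$ and the ground instances of the grants of $p$. In these ground
instances, a credential condition is true iff the credential has been issued, and a
statement is true iff it holds relative to $S\cup\{s\}$. We say that $p$
\emph{says} $\ell(a)$ if $s$ holds relative to $\emptyset$. An authority is
\emph{inconsistent} if it says both a literal and its negation about some subject,
in which case it says everything.

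For stratified policies, the set $S$ can be eliminated. Let $K$ be a block, and let
$U$ be a set of statements about authorities in $K$. Define $F_K(U)$ to consist of
the statements $\Said(p,\ell(a))$ with $p\in K$ such that $\ell(a)$ follows from the
declarations and grants of $p$ when statements about $K$ are read according to $U$,
and all other statements are read according to what is said. The operator $F_K$ is
monotone, because statements about $K$ are not negated in the grants of $K$.

\begin{proposition}\label{p:lfp}
If the policy is stratified, then the statements about a block $K$ that hold
relative to $\emptyset$ form the least fixed point of $F_K$.
\end{proposition}

\subsection{Examples}

\begin{example}\label{e:cases}
A library lends to residents, and to nonresidents who have pledged a deposit. It
issues
\begin{gather*}
\forall x(\pred{Resident}(x)\to\pred{Borrow}(x)),\\
\forall x(\neg\pred{Resident}(x)\land\Said(x,\pred{Pledge})\to\pred{Borrow}(x)).
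\end{gather*}
If Carol pledges, then the library says that she may borrow, although it may know
nothing about where she lives. An archive can accept the library's decisions,
except where a curator objects, by issuing
\[
\forall x\big(\Said(\name{Library},\pred{Borrow}(x))\land
\neg\Said(\name{Curator},\neg\pred{Borrow}(x))\to\pred{Borrow}(x)\big).
\]
\end{example}

The next two examples show why authorities cannot be classified separately.

\begin{example}\label{e:horn}
Suppose that each credential encodes a clause with three literals, whose
propositional variables are subjects. Bob's grants say that the property $\pred{T}$
satisfies every encoded clause, so deciding what Bob says is coNP-hard. Now add an
authority Alice, whose grants say that every clause has at most one positive
literal once the subjects with the property $\pred{Flip}$ are negated. These
requirements form a 2-CNF formula \cite{Lewis}. Finally, give Bob two more grants
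that make him inconsistent whenever Alice is.

The new policy is tractable. If Alice is inconsistent, then Bob says everything.
Otherwise, any model of Alice's grants turns Bob's clauses into Horn clauses. The
algorithm uses a \emph{model} of her grants, and not just the literals that she
says.
\end{example}

\begin{example}\label{e:rado}
Let $1,\omega,\omega^2$ be a basis of the field with eight elements over the field
with two. Alice uses three public properties to assign a field element $v(a)$ to
each subject $a$. She requires that $v(a)+\omega v(b)+\omega^2v(c)=0$ for each
credential $(a,\pred{Team}(b,c))$. What she says can be computed by Gaussian
elimination. Call $a$ \emph{active} if Alice does not say that all three bits of
$v(a)$ are zero. Bob uses private properties to give each subject one of seven
colors, and requires that no team of active subjects be monochromatic.

Coloring an arbitrary set of teams in this way is NP-hard. Nevertheless, Bob's
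requirement can always be met, by an argument that goes back to Rado \cite{Rado}.
List enough of Alice's models that each active subject is nonzero in one of them,
and color each active subject by its first nonzero value. Given a team of active
subjects, consider the first model in which one of its members is nonzero. If all
three had the color $u$, then the sum of a nonempty subset of
$\{u,\omega u,\omega^2u\}$ would be zero, which is impossible. This time the
argument uses a whole list of models, and the order of the list matters.
\end{example}

\section{Complexity}\label{s:complexity}

A \emph{query} is a conjunction of statements. The \emph{query problem} for a
policy is to determine, given an instance and a query, whether each statement in
the query holds relative to $\emptyset$.

\begin{theorem}\label{t:main}
There is an algorithm that, given a stratified policy in the fragment of
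Section~\ref{s:syntax}, answers ``easy'' or ``hard''. If it answers ``easy'', then
the query problem for the policy can be solved in polynomial time. If it answers
``hard'', then the query problem is coNP-hard under polynomial-time many-one
reductions.
\end{theorem}

We obtain Theorem~\ref{t:main} from a result about adding one authority to those
that have already been evaluated.

\subsection{Theories in Context}

From now on we view an instance as a finite nonempty relational structure $X$ in
which each element $a$ has a \emph{label} $\lambda(a)$ from a fixed finite set. The
credential $(a,\pred{Cr}(b_1,\ldots,b_m))$ is the tuple $(a,b_1,\ldots,b_m)$ in the
relation $\pred{Cr}$, and $\lambda(a)$ is the set of pairs $(p,\ell)$ such that $p$
has declared $\ell(a)$. A \emph{homomorphism} is a map that preserves tuples and
labels. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$.

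A \emph{theory} $\Phi$ consists of a finite set of \emph{colors} and a finite set
of colored instances, called \emph{patterns}. A \emph{model} of $\Phi$ on $X$ is a
coloring of $X$ to which no pattern has a color-preserving homomorphism. The
theories define exactly the properties expressible in MMSNP.

A \emph{context} consists of finitely many theories with disjoint sets of colors
and, for each label $\alpha$, a collection $\Dem(\alpha)$ of sets of colors, called
the \emph{demands} of $\alpha$. We always include a trivial theory, with one color
and no patterns. A \emph{witness list} for $X$ is a nonempty list $c_1,\ldots,c_N$
of models on $X$, each of some theory in the context, such that for every element
$a$ and every $D\in\Dem(\lambda(a))$ we have $c_j(a)\in D$ for some $j$. An instance
is \emph{closed} if it has a witness list. In the application, the theories belong
to the authorities that have been evaluated, and an instance is closed if they say
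nothing beyond what they have declared.

\begin{theorem}\label{t:context}
There is an algorithm that, given a context and a theory $\Phi$, selects a true
statement from the following two.
\begin{itemize}
\item[(a)] There is a polynomial-time algorithm that, given an instance $X$ and a
witness list for $X$, finds a model of $\Phi$ on $X$ or correctly reports that
there is none.
\item[(b)] There is a polynomial-time map from propositional formulas to closed
instances such that a formula is satisfiable iff $\Phi$ has a model on its image.
\end{itemize}
\end{theorem}

\subsection{The Test}\label{s:test}

Fix $q\ge2$ such that every pattern of $\Phi$ and of the context has at most $q$
elements. A \emph{piece} is an instance with domain $\{1,\ldots,k\}$, where
$k\le q$. A \emph{piece structure} is a finite relational structure with one
$k$-ary relation $R_F$ for each piece $F$ with $k$ elements. An instance $X$
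determines a piece structure $X^\sharp$ with the same domain, in which $R_F$
consists of the tuples $(u(1),\ldots,u(k))$ for all homomorphisms $u:F\to X$. The
test uses three other piece structures.

\paragraph{Types.}
The \emph{mode} of a model $M$ is the set of colored pieces that map
homomorphically to $M$. The \emph{type} $\tp_M(a)$ of an element $a$ consists of
the mode of $M$ and the set of pairs $(G,i)$ such that the colored piece $G$ has a
homomorphism to $M$ that sends $i$ to $a$. A type determines a mode, a label, and a
color. For a theory $\Psi$, the domain of $\bB(\Psi)$ is the set of types that
occur in models of $\Psi$. Its relation $R_F$ consists of the tuples
$(\tp_M(u(1)),\ldots,\tp_M(u(k)))$, where $M$ is a model of $\Psi$ on some instance
$X$ and $u:F\to X$ is a homomorphism. The entries of a tuple have the same mode, so
$\bB(\Psi)$ is the disjoint union of its parts $\bB_\gamma(\Psi)$, one for each
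mode $\gamma$. We write $\bB$ and $\bB_\gamma$ when $\Psi=\Phi$.

\paragraph{Profiles.}
Let $\bA$, with domain $A$, be the disjoint union of the structures $\bB(\Psi)$ for
the theories $\Psi$ in the context. A vector in $A^N$ is \emph{good} if its entries
all have the same label $\alpha$ and each $D\in\Dem(\alpha)$ contains the color of
some entry. Let $\bT_N$ be the substructure of the direct power $\bA^N$ induced by
the good vectors. The \emph{profile} of a vector is obtained by keeping only the
first occurrence of each entry; for example, the profile of $(t,t,t',t,t'',t')$ is
$(t,t',t'')$. Whether a vector is good depends only on its profile. The structure
$\bP$ has the profiles of good vectors as its elements. Its tuples are the images,
under the profile map, of the tuples of $\bT_N$ for all $N\ge1$.

\begin{proposition}\label{p:canon}
For every context and every piece structure $\mathbb{H}$, we have
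$X^\sharp\to\mathbb{H}$ for all closed instances $X$ iff $\bP\to\mathbb{H}$. In
that case, a homomorphism $X^\sharp\to\mathbb{H}$ can be computed in polynomial
time from $X$ and a witness list for $X$.
\end{proposition}

Proposition~\ref{p:canon} says that the method of Example~\ref{e:rado} is complete.
If every closed instance has a coloring of the kind described by $\mathbb{H}$, then
one can be read off from the profiles.

\paragraph{Operations.}
A function $s$ of four arguments is \emph{Siggers} if $s(a,r,e,a)=s(r,a,r,e)$ for
all $a$, $r$, and $e$. Let $\Gamma$ be the set of modes of $\Phi$, and let
$B_{\gamma,\alpha}$ be the set of types in $\bB$ with mode $\gamma$ and label
$\alpha$. An element $s$ of the structure $\bS$ consists of a label $\alpha$, a map
$\sigma:\Gamma\to\Gamma$ such that $\sigma\circ\sigma=\sigma$, and a Siggers
function
\[
s_\gamma:(B_{\gamma,\alpha})^4\to B_{\sigma(\gamma),\alpha}
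\]
for each $\gamma\in\Gamma$. A tuple $(s^1,\ldots,s^k)$ is in $R_F$ if the following
conditions hold: each $s^i$ has the label that $i$ has in $F$; all the $s^i$ have
the same map $\sigma$; and, for every $\gamma$ and every four $R_F$-tuples of
$\bB_\gamma$, applying $s^i_\gamma$ in position $i$, for each $i$, gives an
$R_F$-tuple of $\bB$. The map $\sigma$ allows for the possibility that a mode in
which the problem is hard is subsumed by one in which it is easy.

The structures $\bP$ and $\bS$ are finite and computable. The test is simply
whether $\bP\to\bS$. If so, then part (a) of Theorem~\ref{t:context} holds;
otherwise, part (b) holds.

\section{The Scope of the Dichotomy}\label{s:scope}

Every MMSNP sentence expresses the consistency of a single authority, with private
properties as its colors. Two authorities can express more.

\begin{proposition}\label{p:beyond}
There is a stratified policy with two authorities such that, on instances without
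declarations, the second authority is consistent iff the directed graph given by
the credentials is acyclic. No MMSNP sentence defines this property.
\end{proposition}

On the other hand, two of our restrictions cannot simply be dropped. This follows
from results of Feder and Vardi \cite{FV} and Ladner \cite{Ladner}.

\begin{proposition}\label{p:none}
Suppose that $\mathrm{P}\ne\mathrm{NP}$. If credential conditions may be negated,
or if private properties may take several arguments, then there is a policy with
one nonrecursive authority whose query problem is neither in polynomial time nor
coNP-hard.
\end{proposition}

\section{Concluding Remarks}\label{s:concl}

Within the stratified fragment, a license writer need not confine herself to some
syntactic class that is known to be tractable. She can reason by cases and rely on
the silence of others, and the policy can then be tested. If it passes, then its
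queries can be answered in polynomial time; if it fails, then no method can do so
unless $\mathrm{P}=\mathrm{NP}$. We make no claim that the test is efficient, and
the degree of the polynomial depends on the policy.

We have not classified all of XrML with negation. Apart from the omitted features,
two limitations deserve mention. First, we do not treat recursion through an
authority that reasons by cases. Our algorithm needs a witness list for the
authorities on which a given authority depends, and for a recursive authority this
requirement is circular. Second, we classify the problem of answering \emph{all}
queries, on instances that may include any declarations. A policy that is hard in
this sense may be easy if only one authority is ever queried, or if some
authorities never make declarations. We do not know whether these variants have
dichotomies. A first step would be to classify the problem of deciding, for a fixed
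context, whether an instance is closed.

\appendix
\section{Proofs}

We use three published results. For a finite structure $\mathbb{H}$, let
$\mathrm{CSP}(\mathbb{H})$ be the problem of deciding whether a given finite
structure has a homomorphism to $\mathbb{H}$. A \emph{Siggers polymorphism} of
$\mathbb{H}$ is a homomorphism $\mathbb{H}^4\to\mathbb{H}$ that is Siggers.

\begin{theorem}[Bulatov \cite{Bulatov}, Zhuk \cite{Zhuk}]\label{t:csp}
Let $\mathbb{H}$ be a finite structure with finitely many relations. If
$\mathbb{H}$ has a Siggers polymorphism, then $\mathrm{CSP}(\mathbb{H})$ can be
solved, and a homomorphism found when there is one, in polynomial time. Otherwise,
$\mathrm{CSP}(\mathbb{H})$ is NP-complete.
\end{theorem}

For this form of the criterion, in which the polymorphism need not be idempotent,
see \cite{Siggers,KMM,BOP}. The hardness, and the reduction from search to
decision, follow from \cite{BJK}.

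The \emph{incidence graph} of a structure joins each tuple of each relation to its
entries. A structure has \emph{girth greater than $g$} if no tuple has a repeated
entry and no cycle of the incidence graph contains at most $g$ tuples.

\begin{theorem}[Kun \cite{Kun}]\label{t:kun}
Fix a finite relational signature and positive integers $g$ and $n$. There is a
polynomial-time algorithm that, given a structure $Z$, produces a structure $Z'$ of
girth greater than $g$ such that $Z'\to Z$ and, for every structure $\mathbb{H}$
with at most $n$ elements, $Z'\to\mathbb{H}$ iff $Z\to\mathbb{H}$.
\end{theorem}

If $Z$ has a tuple, then so does $Z'$, as we see by taking $\mathbb{H}$ to have one
element and no tuples. We can then delete the elements of $Z'$ that occur in no
tuple without affecting the conclusion, and we always do so.

Let $[N]=\{1,\ldots,N\}$. A surjection $\rho:[N]\to[m]$ is \emph{rigid} if
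$\min\rho^{-1}(1)<\cdots<\min\rho^{-1}(m)$. A composition of rigid surjections is
rigid.

\begin{theorem}[Graham and Rothschild \cite{GR}]\label{t:gr}
For all $k\le m$ and every finite set $C$, there is an $N\ge m$ with the following
property. For every map $\chi$ from the rigid surjections $[N]\to[k]$ to $C$, there
is a rigid surjection $\rho:[N]\to[m]$ such that $\chi(\kappa\circ\rho)$ is the same
for all rigid surjections $\kappa:[m]\to[k]$.
\end{theorem}

Applying the theorem once for each $k\le m$, and composing the surjections, gives
one $N$ and one $\rho$ that work for all $k\le m$ simultaneously.

\subsection{The Semantics}

\begin{proof}[Proof of Proposition~\ref{p:lfp}]
Let $S$ be a set of statements about $K$. If a grant of $K$ mentions an authority
outside $K$, then that authority depends on no member of $K$. Its statements
therefore hold relative to $S$ iff they hold relative to $\emptyset$.

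Let $U_S$ be the least fixed point of the monotone operator
$U\mapsto F_K(U)\setminus S$. We show by downward induction on $S$ that a statement
$s$ about $K$ holds relative to $S$ iff $s\in U_S$. This is clear if $s\in S$.
Otherwise, let $S'=S\cup\{s\}$. By the induction hypothesis, $s$ holds relative to
$S$ iff $s\in F_K(U_{S'})$. If $s\in F_K(U_{S'})$, then
$s\in F_K(U_S)\setminus S=U_S$, since $U_{S'}\subseteq U_S$. If
$s\notin F_K(U_{S'})$, then $F_K(U_{S'})\setminus S=U_{S'}$. Hence
$U_S\subseteq U_{S'}$, and $s\notin U_S$. The case $S=\emptyset$ is the proposition.
\end{proof}

\subsection{Types and Profiles}

Throughout this subsection and the next, the context, the theory $\Phi$, and the
number $q$ are fixed, and $\Psi$ is $\Phi$ or a theory of the context. If $M$ is a
model of $\Psi$ on $X$ with mode $\gamma$, then $\tp_M$ is a homomorphism
$X^\sharp\to\bB_\gamma(\Psi)$. It can be computed in polynomial time by trying all
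maps from pieces to $X$. We also use the fact that a model on $Y$, composed with a
homomorphism $X\to Y$, is a model on $X$. In particular, if $X\to Y$ and $Y$ is
closed, then $X$ is closed.

\begin{lemma}\label{l:model}
If $h:X^\sharp\to\bB(\Psi)$ is a homomorphism, then giving each element $a$ the
color of $h(a)$ yields a model of $\Psi$ on $X$.
\end{lemma}

\begin{proof}
Suppose that $u$ maps a pattern $G$ homomorphically to this coloring. We may take
$G$ to be a coloring of a piece $F$. Then $(h(u(1)),\ldots,h(u(k)))$ is an
$R_F$-tuple of $\bB(\Psi)$. So $F$ maps to some model $M$ in such a way that $i$
goes to an element of type $h(u(i))$. Since types determine colors, this map is a
homomorphism from $G$ to $M$, a contradiction.
\end{proof}

\begin{lemma}\label{l:compute}
Let $m=|A|^q$. Every tuple of $\bP$ is the image of a tuple of $\bT_m$, and every
element of $\bP$ is the profile of an element of $\bT_m$. The structures
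$\bB(\Psi)$, $\bP$, and $\bS$ can be computed from the context and $\Phi$.
\end{lemma}

\begin{proof}
View a tuple of $\bT_N$ as a matrix over $A$ with at most $q$ rows and with $N$
columns. Keep only the first occurrence of each column, and then repeat the last
remaining column until there are $m$ columns. No row changes its profile, so the
result is a tuple of $\bT_m$ with the same image. The same argument applies to a
single vector.

Next, consider a model $M$ of $\Psi$ and at most $q$ of its elements. For each
colored piece in the mode of $M$, and each pair $(G,i)$ in the type of one of the
chosen elements, choose one homomorphism that witnesses this fact. The substructure
induced by the chosen elements and the images of these homomorphisms is a model. It
has the same mode, and the chosen elements have the same types in it. Its size has
a computable bound, so $\bB(\Psi)$ can be computed by enumerating the models up to
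that size. We can then compute $\bT_m$, $\bP$, and $\bS$ from their definitions.
\end{proof}

Let $g\ge2$ be at least the number of tuples in every piece. Call a nonempty piece
structure \emph{sparse} if it has girth greater than $g$ and each of its elements
occurs in a tuple. Suppose that $Z$ is sparse and has a homomorphism to some
$\bB(\Psi)$ or to some $Y^\sharp$. Define the instance $Z^\flat$, with the same
domain, by placing a copy of $F$ on $(z_1,\ldots,z_k)$ for every $R_F$-tuple
$(z_1,\ldots,z_k)$ of $Z$. The homomorphism ensures that the copies agree about
labels. The identity map is a homomorphism $Z\to(Z^\flat)^\sharp$.

\begin{lemma}\label{l:glue}
If $Z$ is sparse and $h:Z\to\bB_\gamma(\Psi)$ is a homomorphism, then giving each
element $z$ the color of $h(z)$ yields a model of $\Psi$ on $Z^\flat$.
\end{lemma}

\begin{proof}
It suffices to show that every substructure $G$ of the colored instance with at
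most $q$ elements maps to a model of mode $\gamma$, because $G$ then cannot be the
image of a pattern. The same colored pieces map to all models of mode $\gamma$, so
we can treat the components of $G$ separately. Assume that $G$ is connected. If it
has no tuples, then it is a single element $z$, which maps to any element of type
$h(z)$.

Otherwise, for each tuple of $G$ choose a tuple of $Z$ that gave rise to it, and
call the chosen tuples \emph{edges}. There are at most $g$ edges. The part of the
incidence graph formed by the edges and their entries is connected, and it has no
cycle, so it is a tree. Root it at an element $z_0$ of $G$. If $z\in G$ and the edge
$e$ is a child of $z$, let $G_e$ consist of $z$ and the tuples of $G$ whose edges
lie in the subtree of $e$, with their entries. Let $G_z$ be the union of $z$ and
these structures $G_e$.

We show, by induction from the leaves, that if $z\in G$ and $\tp_M(a)=h(z)$, then
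$G_z$ has a homomorphism to $M$ that sends $z$ to $a$. The structures $G_e$ for
different children of $z$ share only $z$, so it suffices to map each of them. Since
$G_e$ has at most $q$ elements, whether this can be done depends only on the type
of $a$. We may therefore choose $M$ and $a$ to suit $e$. Let $e$ be an $R_F$-tuple.
Because $h$ is a homomorphism, there is a model $M$ and a map $u$ from the copy of
$F$ on $e$ to $M$ that preserves tuples and satisfies $\tp_M(u(z'))=h(z')$ for every
entry $z'$ of $e$. Use $u$ on the entries of $e$ that are in $G_e$. For each child
$z'$ of $e$ that is in $G$, extend the map to $G_{z'}$ by the induction hypothesis.
These structures are disjoint, and each meets $e$ only in its root. A child of $e$
that is not in $G$ has no edges below it, since $G$ is connected. So all of $G_e$
has been mapped. Taking $z=z_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:canon}]
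If $c_1,\ldots,c_N$ is a witness list for $X$, then
$a\mapsto(\tp_{c_1}(a),\ldots,\tp_{c_N}(a))$ is a homomorphism $X^\sharp\to\bT_N$.
Taking profiles gives a homomorphism $X^\sharp\to\bP$, computable in polynomial
time. This proves the ``if'' direction and the last claim.

For the converse, suppose that $X^\sharp\to\mathbb{H}$ for all closed $X$. We first
show that $\bT_N\to\mathbb{H}$ for every $N$. The vectors in a tuple of $\bT_N$ have
the same mode in each coordinate. Thus $\bT_N$ is a disjoint union of parts, one for
each sequence $\mu_1,\ldots,\mu_N$ of modes, and it suffices to map each nonempty
part $\bT$. Such a part has a tuple, because every good vector is in $R_F$ for a
one-element piece $F$. By Theorem~\ref{t:kun}, there is a sparse $Z$ and a
homomorphism $f:Z\to\bT$ such that $Z\to\mathbb{H}$ iff $\bT\to\mathbb{H}$. The
$j$th coordinate of $f$ is a homomorphism from $Z$ to $\bB_{\mu_j}(\Psi)$, where
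$\Psi$ is the theory to which $\mu_j$ belongs. By Lemma~\ref{l:glue}, it yields a
model $c_j$ of $\Psi$ on $Z^\flat$. Since every $f(z)$ is good and has the label of
$z$, these models form a witness list. Hence $Z^\flat$ is closed, so
$Z\to(Z^\flat)^\sharp\to\mathbb{H}$, and therefore $\bT\to\mathbb{H}$.

Now let $m=|A|^q$, let $N$ be sufficiently large, and let
$\varphi:\bT_N\to\mathbb{H}$ be a homomorphism. View vectors as functions on their
sets of coordinates. A vector in $A^N$ whose profile $P$ has length $k$ can be
written uniquely as $P\circ\kappa$, where $\kappa:[N]\to[k]$ is a rigid surjection.
Let $\chi(\kappa)$ be the function $P\mapsto\varphi(P\circ\kappa)$, defined on the
elements of $\bP$ of length $k$. The number of possible values of $\chi$ does not
depend on $N$. By Theorem~\ref{t:gr}, there is a rigid surjection $\rho:[N]\to[m]$
such that, for $w$ in $\bT_m$, the value $\varphi(w\circ\rho)$ depends only on the
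profile $P$ of $w$. Call this value $\psi(P)$.

The map $w\mapsto w\circ\rho$ only repeats coordinates, so it is a homomorphism
$\bT_m\to\bT_N$. Thus $w\mapsto\varphi(w\circ\rho)$ is a homomorphism
$\bT_m\to\mathbb{H}$. By Lemma~\ref{l:compute}, every element and every tuple of
$\bP$ comes from $\bT_m$. It follows that $\psi$ is a homomorphism
$\bP\to\mathbb{H}$.
\end{proof}

\subsection{The Two Sides of the Test}

Let $H$ be a structure of the form $Y^\sharp$ or an induced substructure of $\bS$,
so that each element $y$ of $H$ has a label $\lambda(y)$. For $\gamma\in\Gamma$,
define the \emph{lifted structure} $\bB_\gamma[H]$ as follows. Its domain is the
union of the \emph{fibers} $\{y\}\times B_{\gamma,\lambda(y)}$ for $y\in H$. For
each piece $F$ and each $R_F$-tuple $\bar y=(y_1,\ldots,y_k)$ of $H$, it has a
separate relation
\[
R_{F,\bar y}=\{((y_1,t_1),\ldots,(y_k,t_k))\mid
(t_1,\ldots,t_k)\text{ is an $R_F$-tuple of }\bB_\gamma\}.
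\]
Each fiber is one of these relations, namely the one for a one-element piece with
no tuples. So homomorphisms between lifted structures over $H$, and polymorphisms
of such structures, send arguments in the fiber of $y$ to the fiber of $y$.

\begin{lemma}\label{l:easy}
There is a polynomial-time algorithm that, given an instance $X$ and a homomorphism
$\eta:X^\sharp\to\bS$, finds a model of $\Phi$ on $X$ or correctly reports that
there is none.
\end{lemma}

\begin{proof}
Any two elements of $X$ form an $R_F$-tuple for some two-element piece $F$ with no
tuples. Hence all the values of $\eta$ have the same map $\sigma$. Let $H$ be the
substructure of $\bS$ induced by the elements with this map.

By Lemma~\ref{l:model} and the remark before it, $\Phi$ has a model on $X$ iff
$X^\sharp\to\bB_\gamma$ for some $\gamma$, and such a homomorphism yields a model.
If $h:X^\sharp\to\bB_\gamma$ is a homomorphism, then
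\[
a\mapsto\eta(a)_\gamma(h(a),h(a),h(a),h(a))
\]
is a homomorphism $X^\sharp\to\bB_{\sigma(\gamma)}$. Since
$\sigma\circ\sigma=\sigma$, we need consider only the modes with
$\sigma(\gamma)=\gamma$.

Fix such a mode. Form a structure $Z$ on the domain of $X$ by putting each
$R_F$-tuple $\bar a$ of $X^\sharp$ into the relation $R_{F,\eta(\bar a)}$. The
homomorphisms $Z\to\bB_\gamma[H]$ are exactly the maps $a\mapsto(\eta(a),h(a))$,
where $h:X^\sharp\to\bB_\gamma$ is a homomorphism. If $\bB_\gamma[H]$ is empty, then
there are none. Otherwise, $\bB_\gamma[H]$ has a Siggers polymorphism: apply
$s_\gamma$ when all four arguments are in the fiber of $s$, and return a fixed
element when they are not all in one fiber. This map preserves the relations by the
definition of $\bS$, since each position of each relation lies in a single fiber.
It is Siggers because $(a,r,e,a)$ lies in one fiber iff $(r,a,r,e)$ does. There are
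only finitely many structures $\bB_\gamma[H]$, and they do not depend on $X$, so
Theorem~\ref{t:csp} gives the algorithm.
\end{proof}

\begin{lemma}\label{l:hard}
Let $Y$ be an instance such that $Y^\sharp\not\to\bS$. There is a polynomial-time
map from propositional formulas to instances $X$ with $X\to Y$ such that a formula
is satisfiable iff $\Phi$ has a model on its image.
\end{lemma}

\begin{proof}
First note that $\Phi$ has no model on $Y$. If $M$ were one, we would get a
homomorphism $Y^\sharp\to\bS$ by taking $\sigma$ to be constantly the mode of $M$
and taking all the functions at $y$ to be constantly $\tp_M(y)$.

Write $L_\gamma$ for $\bB_\gamma[Y^\sharp]$, and preorder $\Gamma$ by setting
$\gamma\preceq\gamma'$ iff $L_\gamma\to L_{\gamma'}$. Choose one representative of
each maximal equivalence class. Let $\sigma$ send each mode to a representative
above it, so that $\sigma$ fixes the representatives. Suppose that $L_\gamma$ has a
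Siggers polymorphism for every representative $\gamma$. For an arbitrary $\gamma$,
apply a homomorphism $L_\gamma\to L_{\sigma(\gamma)}$ to each of four arguments and
then apply the polymorphism. The result is a Siggers homomorphism
$(L_\gamma)^4\to L_{\sigma(\gamma)}$. Restricting these homomorphisms to the fiber
of $y$ gives an element of $\bS$, and these elements define a homomorphism
$Y^\sharp\to\bS$, contrary to assumption. So there is a maximal mode $\gamma$ such
that $L_\gamma$ has no Siggers polymorphism. In particular, $L_\gamma$ is nonempty,
and $\mathrm{CSP}(L_\gamma)$ is NP-complete by Theorem~\ref{t:csp}. It suffices to
give a reduction from this problem.

Given an input $Z$, let $Z_1$ be the disjoint union of $Z$ and $L_\gamma$. If
$Z_1\to L_{\gamma'}$, then $\gamma\preceq\gamma'$, so $L_{\gamma'}\to L_\gamma$ by
maximality. Thus $Z\to L_\gamma$ iff $Z_1\to L_{\gamma'}$ for some $\gamma'$. Apply
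Theorem~\ref{t:kun} to $Z_1$, with $n$ at least the size of every $L_{\gamma'}$, to
get $Z_2$. Then
\[
Z\to L_\gamma\quad\text{iff}\quad Z_2\to L_{\gamma'}\text{ for some }\gamma'.
\]
An occurrence of an element $z$ in position $i$ of an $R_{F,\bar y}$-tuple of $Z_2$
requires $z$ to be mapped to the fiber of $y_i$. If two such requirements conflict,
then $Z\not\to L_\gamma$, and we output $Y$.

Otherwise, let $\pi(z)$ be the element of $Y$ whose fiber is required for $z$. Let
$Z_3$ be the piece structure obtained from $Z_2$ by putting every
$R_{F,\bar y}$-tuple into $R_F$. Then $Z_3$ is sparse, $\pi$ is a homomorphism
$Z_3\to Y^\sharp$, and $Z_2\to L_{\gamma'}$ iff $Z_3\to\bB_{\gamma'}$. We output
$X=Z_3^\flat$, for which $\pi$ is a homomorphism $X\to Y$. If $Z_3\to\bB_{\gamma'}$
for some $\gamma'$, then $\Phi$ has a model on $X$ by Lemma~\ref{l:glue}.
Conversely, if $\Phi$ has a model on $X$ with mode $\gamma'$, then
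$Z_3\to X^\sharp\to\bB_{\gamma'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:context}]
By Lemma~\ref{l:compute}, we can decide whether $\bP\to\bS$. If so, then
Proposition~\ref{p:canon} turns a witness list for $X$ into a homomorphism
$X^\sharp\to\bS$, and Lemma~\ref{l:easy} gives (a). If not, then by
Proposition~\ref{p:canon} there is a closed instance $Y$ such that
$Y^\sharp\not\to\bS$. Every instance that maps to $Y$ is closed, so
Lemma~\ref{l:hard} gives (b).
\end{proof}

\subsection{Policies}

Fix a stratified policy. We associate a theory $\Phi_p$ with each authority $p$. Its
colors are the truth assignments to the properties, tagged with $p$. Its models on
$X$ are the colorings that satisfy the declarations and the grants of $p$, when
each statement $\Said(p',\ell(a))$ is read as ``$(p',\ell)\in\lambda(a)$''. To see
that this is a theory, form an instance on the variables of a grant, with a tuple
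for each credential condition. The patterns for the grant are the labelings and
colorings of this instance that make the other conditions true and the conclusion
false. The declarations are enforced by patterns with one element.

Order the blocks so that each depends only on itself and on earlier blocks. Call a
set $I$ of authorities \emph{initial} if it is the union of an initial segment of
the blocks. The \emph{context of $I$} consists of the theories $\Phi_p$ for
$p\in I$, together with the trivial theory. For each $p\in I$ and each public $\ell$
with $(p,\ell)\notin\alpha$, the collection $\Dem(\alpha)$ contains the set of
colors of $\Phi_p$ that falsify $\ell$. Neither the theories nor the demands depend
on the declarations of authorities outside $I$.

\begin{lemma}\label{l:closed}
\begin{itemize}
\item[(a)] If $p$ says $\ell(a)$, then adding the declaration $(p,\ell(a))$ does
not change what any authority says.
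\item[(b)] An instance is closed in the context of an initial set $I$ iff every
authority in $I$ says exactly what it declares.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $K$ be the block of $p$, and let $U$ be the least fixed point of $F_K$.
The new declaration can only increase $F_K$. It does not change $F_K(U)$, because
$\ell(a)$ already follows when statements are read according to $U$. So the least
fixed point is still $U$. By Proposition~\ref{p:lfp}, what $K$ says is unchanged,
and hence so is what every other block says.

For (b), we use induction on the number of blocks in $I$. Let $K$ be the last of
them. We may assume that the earlier authorities say exactly what they declare,
since otherwise both sides fail. Let $U$ be the set of statements about $K$ that
correspond to declarations. Then $F_K(U)$ consists of the statements
$\Said(p,\ell(a))$ with $p\in K$ such that $\ell(a)$ is true in all models of
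$\Phi_p$. So the demands for $K$ can all be met iff $F_K(U)\subseteq U$. Since
$U\subseteq F_K(\emptyset)$, this holds iff $U$ is the least fixed point of $F_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For each nonrecursive authority $p$, apply the algorithm of
Theorem~\ref{t:context} to $\Phi_p$ and the context of the set of earlier
authorities. Answer ``easy'' if it selects (a) every time, and ``hard'' otherwise.

Suppose that it selects (b) for $p$, and let $X$ be one of the closed instances
produced by the reduction. By Lemma~\ref{l:closed}(b), the earlier authorities say
exactly what they declare in $X$. The grants of $p$ mention only earlier
authorities. So $\Phi_p$ has no model on $X$ iff the query
$\Said(p,\pred{Pr}(a))\land\Said(p,\neg\pred{Pr}(a))$ holds, where $\pred{Pr}$ is any
public property and $a$ is any subject. Thus the query problem is coNP-hard.

Suppose instead that the answer is ``easy''. Given an instance, we process the
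blocks in order, adding declarations only for literals that are said. By
Lemma~\ref{l:closed}(a), this never changes the answer to the query. After
processing an initial set $I$, we have an instance $X$ and a witness list for it in
the context of $I$. At the start, the list consists of the model of the trivial
theory. There are two cases for the next block $K$.

If $K$ is recursive, then for each $p\in K$ the models of $\Phi_p$ on $X$ are the
satisfying assignments of a Horn formula of polynomial size. While there is an
undeclared public literal $\ell(a)$ that is true in all models of $\Phi_p$, for some
$p\in K$, add the declaration $(p,\ell(a))$. Each such literal is said, because
everything declared is said and $F_K$ is monotone. When the process stops, use Horn
satisfiability to find a model that falsifies each remaining undeclared literal,
and append these models to the list.

If $K$ consists of a nonrecursive authority $p$, consider each public literal
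$\ell$ and each subject $a$. Let $X'$ be $X$ with the complement of $\ell(a)$
declared by $p$. The witness list for $X$ is also a witness list for $X'$ in the
context of $I$. Since the grants of $p$ do not mention $p$, the models of $\Phi_p$
on $X'$ are exactly its models on $X$ that falsify $\ell(a)$. Run the algorithm of
Theorem~\ref{t:context}(a) on $X'$. If there is no model, then $p$ says $\ell(a)$;
otherwise, we get a model that falsifies $\ell(a)$. After all these tests, declare
the literals that $p$ says and append the models found. They remain models, since
they satisfy every literal that was added.

In both cases the models already in the list are unaffected, and we have a witness
list in the context of $I\cup K$. Each block takes polynomial time and adds a number
of models that is linear in the number of subjects. At the end, by
Lemma~\ref{l:closed}(b), the query can be answered by reading the declarations.
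\end{proof}

\subsection{The Scope of the Dichotomy}

\begin{proof}[Proof of Proposition~\ref{p:beyond}]
Let the credential $(a,\pred{Endorse}(b))$ be an edge from $a$ to $b$. Alice has a
public property $\pred{Start}$ and a private property $\pred{Reach}$, and she issues
\begin{gather*}
\forall x\forall y(\pred{Start}(x)\land\Said(x,\pred{Endorse}(y))\to\pred{Reach}(y)),\\
\forall x\forall y(\pred{Reach}(x)\land\Said(x,\pred{Endorse}(y))\to\pred{Reach}(y)),\\
\forall x(\pred{Reach}(x)\to\neg\pred{Start}(x)).
\end{gather*}
When there are no declarations, she says $\neg\pred{Start}(a)$ iff $a$ lies on a
cycle. Bob issues two grants with the condition
$\Said(\name{Alice},\neg\pred{Start}(x))$ and with contradictory conclusions. He is
consistent iff the graph is acyclic.

Suppose that a theory whose patterns have at most $q$ elements has a model on every
directed path. In a model on a sufficiently long path, there are positions $i$ and
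$j$, with $j>i+q$, such that positions $i,\ldots,i+q$ have the same sequence of
colors as positions $j,\ldots,j+q$. Close positions $i,\ldots,j-1$ into a cycle.
Every connected substructure of this colored cycle with at most $q$ elements occurs
in the colored path. A pattern that mapped to the cycle would therefore map to the
path, one component at a time. So the theory has a model on a cycle, and does not
define acyclicity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:none}]
Feder and Vardi \cite{FV} show that every problem in NP is polynomial-time
equivalent to one defined by a sentence
$\exists\bar P\,\forall\bar x\bigwedge_i\neg\theta_i$, where each $\theta_i$ is a
conjunction of atoms and negated atoms that does not use equality. Moreover, we may
require either that the predicates $\bar P$ be unary or that no input relation be
negated. By \cite{Ladner}, we can start from a problem that is neither in
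polynomial time nor NP-hard, even under Turing reductions.

Treat the input relations as credential predicates and $\bar P$ as private
properties. Express each $\neg\theta_i$ by two grants with the condition $\theta_i$
and contradictory private conclusions. Add one public property that occurs in no
grant. The authority that issues these grants says $\ell(a)$ iff it has declared
$\ell(a)$, or its declarations are contradictory, or the sentence is false. Its
query problem is thus polynomial-time equivalent to the complement of the problem
defined by the sentence.
\end{proof}

\end{document}
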